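# The Cost of Isotropic Directions in Zeroth-order Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-difference methods for stochastic bilevel optimization must recover second-order information from function values. ZOBA does so along Gaussian directions around one point, and its complexity bound is cubic in the dimension. HF-ZOBA also shifts each sample along a direction that it has computed, and its bound is linear. We determine how far methods of the first kind can be improved. A method is *isotropic* if it evaluates each sample on a single uniformly rotated stencil, whose center, shape, radius and number of points it may choose adaptively. We consider non-convex problems with smooth samples, a strongly convex inner objective, and fixed, sufficiently large regularity constants. If the inner and outer dimensions are both of order $n\ge C\log^3(1/\varepsilon)$, the best isotropic method needs

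$$\Theta\big(\min\{n^{5/2}\varepsilon^{-3/2},\ n\varepsilon^{-3}\}\big)$$

evaluations to bring the expected squared hypergradient norm below a small $\varepsilon$. The lower bound holds with a noiseless outer objective. The upper bound is attained by a single-loop method with $\mathcal O(1/\varepsilon)$ parallel rounds. Consequently, isotropic methods admit a bound $\mathcal O(n^a\varepsilon^{-b})$ exactly when $a\ge1$, $b\ge3/2$ and $a+b\ge4$. The bound of ZOBA has $a+b=5$, and that of HF-ZOBA has $a+b=3$.

**Keywords:** Zeroth-order Optimization, Bilevel Optimization, Random Directions, Lower Bounds.

**AMS Mathematics Subject Classification:** 90C56, 90C60, 90C15, 90C26.

## 1 Introduction

In bilevel optimization one minimizes a value function defined through the solution of an inner problem. When the objectives are black boxes, every term of the hypergradient, including the Hessian of the inner objective, must be estimated from noisy function values. Let $p$ and $d$ be the inner and outer dimensions, let $n=d+p$, and let $\varepsilon$ be the target for the expected squared hypergradient norm. Rando and Vaiter [1] give two single-loop methods for this setting. ZOBA builds Hessian surrogates and has stated complexity $\mathcal O(pn^2\varepsilon^{-2})$. HF-ZOBA avoids them and has stated complexity $\mathcal O(n\varepsilon^{-2})$. The same gap appears among the two-loop methods of [2], where it is suggested that Hessian estimation makes the cubic factor unavoidable.

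The two algorithms also ask different questions. ZOBA evaluates each sample along Gaussian directions around the current iterate. HF-ZOBA evaluates the same sample again after a shift along its auxiliary vector $v_k$. The gap could therefore come from the way ZOBA processes its evaluations, or from a lack of information in the evaluations themselves.

In this work, we show that both causes are present and measure each of them. We study all methods that evaluate each sample on one rotation-invariant stencil, with no restriction on the stencil's size or on subsequent computation. Under the assumptions of [1], with $d\asymp p\ge C\log^3(1/\varepsilon)$, their optimal complexity has order

$$\mathcal N(n,\varepsilon):=\min\{n^{5/2}\varepsilon^{-3/2},\ n\varepsilon^{-3}\}.$$

Since $\mathcal N(n,\varepsilon)\le n^2\varepsilon^{-2}$, the cubic factor can be avoided. On the other hand, no such method matches the bound of HF-ZOBA once $n\gg\varepsilon^{-1/3}$, and the loss is a factor $1/\varepsilon$ when $n\ge1/\varepsilon$.

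Section 2 defines the query model and the algorithm and discusses earlier work. Section 3 states the results, Section 4 constructs the hard instance, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Setting & Algorithm

Write $y=(z,x)\in\mathbb R^p\times\mathbb R^d$, $F(y)=\mathbb E_\zeta f(y,\zeta)$ and $G(y)=\mathbb E_\xi g(y,\xi)$. The problem is

$$\min_{x}\ \Psi(x):=F(z^*(x),x),\qquad z^*(x)=\arg\min_zG(z,x).$$

Under the assumptions of Section 3,

$$\nabla\Psi(x)=\nabla_xF+\nabla^2_{xz}G\,v^*(x),\qquad v^*(x)=-[\nabla^2_{zz}G]^{-1}\nabla_zF,$$

with all derivatives taken at $(z^*(x),x)$.

**Definition 2.1 (Isotropic method).** A query consists of a center $c\in\mathbb R^n$ and a shape $(y_1,\dots,y_J)\in(\mathbb R^n)^J$, with $J\ge1$ arbitrary. The oracle independently draws a Haar-distributed $Q\in O(p)\times O(d)$ and fresh samples $\zeta,\xi$. It returns $Q$ and

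$$f(c+Qy_j,\zeta),\quad g(c+Qy_j,\xi),\qquad j=1,\dots,J.$$

This costs $J$ evaluations. An *isotropic method* chooses its queries and its output $\hat x$ as measurable functions of earlier answers and a random seed.

Any random list of displacements whose law, given the past, is invariant under $O(p)\times O(d)$ can be realized in this way. This covers Gaussian, spherical and Haar-orthogonal directions, with separate radii in $z$ and $x$. ZOBA is isotropic: its displacements are $0$, $\pm h(w^{(j)},0)$, $\pm h(w^{(j)},u^{(j)})$ and $h(0,u^{(j)})$, with Gaussian $w^{(j)},u^{(j)}$. HF-ZOBA is not, because it uses the displacement $\bar h(v_k,0)$.

**Surrogate construction.** As in [1, 4], we maintain a state $s=(z,v,x)$. With $\bar v=(v,0)\in\mathbb R^n$, the exact search direction is

$$\mathcal D(s)=(\mathcal D_z,\mathcal D_v,\mathcal D_x):=\big(\nabla_zG(y),\ \nabla F(y)+\nabla^2G(y)\bar v\big).$$

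Draw independent $w_1,w_2,w_3\sim N(0,I_n)$ and set $\mathrm d_i\varphi(y)=[\varphi(y+hw_i)-\varphi(y-hw_i)]/(2h)$. Define

$$\begin{aligned}
\hat\nabla\varphi(y)&=w_1\,\mathrm d_1\varphi(y+hw_2+hw_3),\\
\hat\nabla^2\varphi(y)[a]&=w_1\langle w_2,a\rangle\,\mathrm d_1\mathrm d_2\varphi(y+hw_3),\\
\hat\nabla^3\varphi(y)[a,a']&=w_1\langle w_2,a\rangle\langle w_3,a'\rangle\,\mathrm d_1\mathrm d_2\mathrm d_3\varphi(y).
\end{aligned}$$

Writing $w_1=(w,u)$ and $y^+=y+h(0,u)+hw_2+hw_3$, define also

$$\hat\nabla_z\varphi(y)=w\,\frac{\varphi(y^++h(w,0))-\varphi(y^+-h(w,0))}{2h}.$$

One isotropic query with nine points gives all four quantities. For an increment $s'=(z',v',x')$ with $y'=(z',x')$, our surrogates of $\mathcal D$ and its derivative are

$$\begin{aligned}
\hat{\mathcal D}(s)&=\big(\hat\nabla_zg(y),\ \hat\nabla f(y)+\hat\nabla^2g(y)[\bar v]\big),\\
\hat{\mathcal D}'(s)[s']&=\big((\hat\nabla^2g(y)[y'])_z,\ \hat\nabla^2f(y)[y']+\hat\nabla^2g(y)[\bar v']+\hat\nabla^3g(y)[\bar v,y']\big).
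\end{aligned}$$

Each occurrence of $\hat{\mathcal D}$ or $\hat{\mathcal D}'$ below uses a new query.

> **Algorithm 1 (Isotropic single-loop method).**
>
> **Input:** stepsizes $\rho,\gamma$, radius $h$, batch size $B$, weight $\beta\in(0,1]$. Set $s_0=0$.
>
> For $k=0,\dots,K-1$:
>
> 1. If $k=0$, let $D^0$ be the average of $B$ copies of $\hat{\mathcal D}(s_0)$. Otherwise draw $s_{k,1},\dots,s_{k,B}$ independently and uniformly on the segment $[s_{k-1},s_k]$, and set
> $$D^k=(1-\beta)D^{k-1}+\frac1B\sum_{i=1}^B\Big(\beta\hat{\mathcal D}(s_k)+(1-\beta)\hat{\mathcal D}'(s_{k,i})[s_k-s_{k-1}]\Big).$$
> 2. Set $z_{k+1}=z_k-\rho D_z^k$, $\ v_{k+1}=\operatorname{proj}(v_k-\rho D_v^k)$, $\ x_{k+1}=x_k-\gamma D_x^k$.
>
> **Output:** $\hat x$ drawn uniformly from $x_0,\dots,x_{K-1}$.

Here $\operatorname{proj}$ projects onto the centered ball of radius $\Lambda^2$, where $\Lambda$ is the regularity constant of Section 3. All evaluations in an iteration can run in parallel.

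**High-dimensional variant.** Let $\bar\nabla\varphi(y)$ be the average, over $B$ queries, of

$$\sum_{j=1}^n\frac{\varphi(y+hQe_j)-\varphi(y-hQe_j)}{2h}\,Qe_j .$$

The variant replaces Step 1 by

$$D^k=\Big((\bar\nabla g(y_k))_z,\ \bar\nabla f(y_k)+\frac{\bar\nabla g(y_k+\bar h\bar v_k)-\bar\nabla g(y_k)}{\bar h}\Big).\tag{1}$$

It is isotropic because the two centers use independent samples.

### 2.1 Related Works

**Finite-difference methods.** ZDSBA [3] and ZMDSBA [2] are isotropic two-loop methods. Their stated complexities are $\tilde{\mathcal O}(n^4\varepsilon^{-3})$ and $\tilde{\mathcal O}(pn^2\varepsilon^{-2})$. Algorithm 1 combines known ingredients: simultaneous updates [4, 1], projection of $v$ as in [10], mixed differences along independent directions [6], the concentration argument for central differences [7], and momentum corrected by a derivative along the last step [8, 9]. Variance reduction as in [10] evaluates one sample at two consecutive iterates, which an isotropic method cannot do. We use third differences instead. The rate of variant (1) is $n$ times the known first-order rate [11].

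**Lower bounds.** Duchi et al. [13] treat convex problems. The closest zeroth-order result is that of Xia and Yuan [14], following [15]. They prove $\Omega(d\varepsilon^{-2})$ for single-level problems with unrestricted queries and Lipschitz samples, when $d\gtrsim\varepsilon^{-1}\log(1/\varepsilon)$. Their proof also forces the estimation of a new direction at each stage, and it also uses a Gaussian field matched to the signal.

For bilevel problems, Kwon, Kwon and Lyu [11] prove $\Omega(\varepsilon^{-3})$ for a locally reliable gradient oracle, and Gu, Wu and Yang [12] do so for the standard one. We borrow from this line of work the idea of hiding part of $\Psi$ behind a clipped inner coordinate. Those bounds carry no dimension factor and do not require uniformly smooth samples.

Our outer objective is in the tradition of the chain of Carmon et al. [16] and of recursive hidden paths in low dimension [17, 18]. The main new steps here are a counter compatible with a band-limited inner signal (Lemma A.4) and an information bound valid for every isotropic stencil (Lemma A.7).

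## 3 Main Results

We use the assumptions of [1], with all constants bounded by one number $\Lambda\ge2$.

**Assumption 3.1 (Noise).** The sample gradients of $f$ and $g$ and the sample Hessian of $g$ are unbiased. Both sample gradients have variance at most $\Lambda^2$ at every point.

**Assumption 3.2 (Outer objective).** For every $\zeta$, both $f(\cdot,\zeta)$ and its gradient are $\Lambda$-Lipschitz.

**Assumption 3.3 (Inner objective).** For every $\xi$, the gradient and Hessian of $g(\cdot,\xi)$ are $\Lambda$-Lipschitz, and $g(\cdot,\xi)$ is $\Lambda^{-1}$-strongly convex in $z$.

Let $\mathcal P_\Lambda(p,d)$ be the class of problems that satisfy these assumptions, $\Psi(0)-\inf\Psi\le\Lambda$ and $\|z^*(0)\|\le\Lambda$. The *complexity* of a method is the evaluation budget with which it guarantees $\mathbb E\|\nabla\Psi(\hat x)\|^2\le\varepsilon$ on this class.

**Theorem 3.4 (Lower bound for isotropic methods).** There are absolute constants $\Lambda_0,C_0,c_0,\varepsilon_0>0$ with the following property. Let $\Lambda\ge\Lambda_0$, $0<\varepsilon\le\varepsilon_0$ and

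$$q:=\min\{d,p\}\ge C_0\log^3(1/\varepsilon).$$

For every isotropic method using at most $c_0\,\mathcal N(q,\varepsilon)$ evaluations, some problem in $\mathcal P_\Lambda(p,d)$ has $\mathbb E\|\nabla\Psi(\hat x)\|^2>\varepsilon$. Its outer objective is deterministic, and the conclusion holds even if each evaluation also returns $\nabla f$.

**Theorem 3.5 (Matching upper bound).** For each $\Lambda\ge2$ there are $\gamma>0$ and $C_*\ge1$ with the following property. For $d,p\ge1$ and $\varepsilon\in(0,1)$, set $\rho=1/\Lambda$, $K=\lceil C_*/\varepsilon\rceil$ and $h=\varepsilon/(C_*\sqrt n)$. Each choice below gives $\mathbb E\|\nabla\Psi(\hat x)\|^2\le\varepsilon$ on $\mathcal P_\Lambda(p,d)$.

(I) If $n\le1/\varepsilon$, run Algorithm 1 with $\beta=\sqrt{n\varepsilon}$ and $B=\lceil C_*n^{5/2}\varepsilon^{-1/2}\rceil$. The complexity is $\mathcal O(n^{5/2}\varepsilon^{-3/2})$.

(II) Run variant (1) with $\bar h=\sqrt{\varepsilon/C_*}$ and $B=\lceil C_*^2\varepsilon^{-2}\rceil$. The complexity is $\mathcal O(n\varepsilon^{-3})$.

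(III) Run Algorithm 1 with $\beta=1$ and $B=\lceil C_*n^2/\varepsilon\rceil$, so that no third differences are used. The complexity is $\mathcal O(n^2\varepsilon^{-2})$.

**Corollary 3.6.** Fix $\Lambda\ge\Lambda_0$.

(I) If $\varepsilon\le\varepsilon_0$, $d\asymp p$ and $\min\{d,p\}\ge C_0\log^3(1/\varepsilon)$, the optimal complexity of isotropic methods is $\Theta(\mathcal N(n,\varepsilon))$.

(II) Isotropic methods achieve $\mathcal O(n^a\varepsilon^{-b})$, uniformly over $d,p\ge1$ and $\varepsilon\in(0,1)$, if and only if $a\ge1$, $b\ge3/2$ and $a+b\ge4$.

(III) For small $\varepsilon$ and $d=p\ge1/\varepsilon$, isotropic methods need $\Theta(n\varepsilon^{-3})$ evaluations. If a sample may be evaluated around two chosen centers, $\mathcal O(n\varepsilon^{-2})$ suffice, as in [1].

**Discussion.** The upper bound improves the stated complexity of ZOBA by at least a factor $p$ in every regime. By Theorem 3.5(III), Hessian surrogates alone give this gain. For $d\asymp p$ and $n\le1/\varepsilon$, the full gain is $\sqrt{n/\varepsilon}$. Corollary 3.6(II) identifies the limits for isotropic methods: the best power of $n$ in front of $\varepsilon^{-2}$ is $n^2$, and a bound linear in $n$ requires $\varepsilon^{-3}$.

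The exponent $5/2$ comes from the second moments of the surrogates. These have order $n^2$ for second derivatives and $n^3$ for third derivatives, and corrected momentum pays their geometric mean. Theorem 3.4 shows that higher differences, larger radii, more directions per sample and stored past evaluations cannot improve on this.

The lower bound does not cover coordinate directions, or methods that return to a sample after seeing its values. When $d$ and $p$ have different orders, our bounds need not match.

## 4 The Hard Instance

The inner objective stores $T$ random unit vectors, called *keys*. The outer objective is a binary counter that advances only when the method approximately presents the next key. Learning a key requires order $q$ units of information, and the noise limits an isotropic evaluation to order $T^{-2}$ units. The total cost is therefore of order $qT^3$.

**Parameters.** Take $d=p=q$ and set

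$$\eta=60\sqrt\varepsilon,\quad\lambda=\max\{\eta,q^{-1/2}\},\quad L=\Big\lfloor\log_2\frac1{\eta\lambda}\Big\rfloor,\quad T=2^L,\quad r=\Big\lfloor\frac q{4L^2}\Big\rfloor .$$

For $\varepsilon_0$ small and $C_0$ large,

$$1\le L\le\log_2(1/\varepsilon),\qquad(r+1)L\le q/2,\qquad(r+1)L^2\le q.\tag{2}$$

Split $x=(x^0,x^1,\dots,x^L,t)$, where $x^m\in\mathbb R^r$ for $m\ge1$ and $t\in\mathbb R^L$. The remaining block $x^0$ has dimension at least $q/2$. For $m\ge1$ put

$$\ell_m=20(3/2)^m,\qquad\omega_m=x^m/\ell_m,\qquad\tau_m=t_m/\ell_m.$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $\phi'<0$ on $(1,2)$.

Consider the complete binary tree with root at level $L$ and leaves at level $0$. The children of $\nu$ are $\nu0$ and $\nu1$. A leaf $b$ has ancestors $\nu_L,\dots,\nu_0=b$ and bits $b_m$ defined by $\nu_{m-1}=\nu_mb_m$. Draw the following vectors independently and uniformly on their spheres:

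- for each leaf $b$, a unit key $u_b$ in the space of $x^0$;
- for each internal node $\nu$, two *passwords* $a_\nu$ and $a'_\nu-a_\nu$ in $\mathbb R^r$, of norms $50$ and $5$.

**The counter.** Let $s_*\in(0.4,0.5)$ solve $2s_*=\cos s_*$. For a leaf, put $\delta_b=\phi(10\|x^0-s_*u_b\|)$. For a node $\nu$ at level $m\ge1$, put $\varrho_\nu=\|\omega_m-a_\nu\|$ and

$$\theta_\nu=\phi(\varrho_\nu/10),\qquad V_\nu=\phi\big((\varrho_\nu+8)/16\big),\qquad\delta_\nu=\phi(\|\omega_m-a'_\nu\|).$$

The switch $\theta_\nu$ selects a child. The well $V_\nu$ excludes stationary points while the switch changes. The value $\delta_\nu=1$ signals that the subtree of $\nu$ is finished.

In any dimension, let $P(\omega)=\sqrt{1+\|\omega\|^2}$ and

$$A_a(\omega)=P(\omega)-P(\omega-a)+\|a\|\in[0,2\|a\|].$$

Let $M$ be an absolute constant, fixed in Lemma A.4. Set $\Delta_0=0$ and $\Delta_m=2\Delta_{m-1}+(M+120)\ell_m$. Define $R_b=0$ at the leaves and, at level $m\ge1$,

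$$\begin{aligned}
R_\nu={}&(1-\theta_\nu)\big[R_{\nu0}+\ell_m\delta_{\nu0}A_{a_\nu}(\omega_m)\big]+M\ell_mV_\nu\\
&+\theta_\nu\big[\Delta_{m-1}+R_{\nu1}+\ell_m\delta_{\nu1}A_{a'_\nu}(\omega_m)+\ell_mA_\pi(\tau_m)\big].
\end{aligned}\tag{3}$$

Finishing the first child draws $\omega_m$ to $a_\nu$ and turns the switch. Finishing the second draws it to $a'_\nu$.

Let $P_0(x^0)$ equal $\|x^0\|^2$ for $\|x^0\|\le1$, and $2\|x^0\|-1$ otherwise. Put

$$H(x)=P_0(x^0)+\sum_{m=1}^L\ell_m\big(P(\omega_m)+P(\tau_m)\big)-R_{\rm root}(x).$$

**The signal.** Define

$$\Pi_b(t)=\prod_{m=1}^L\frac{1+(-1)^{b_m}\cos\tau_m}2,\qquad S(x)=\sum_b\Pi_b(t)\sin\langle u_b,x^0\rangle.$$

The weights $\Pi_b$ are nonnegative and sum to one. The function $S$ does not involve the passwords.

**The noise.** Let $\sigma_1,\dots,\sigma_L$ be independent, with values $0,1,-1$ of probabilities $\frac12,\frac14,\frac14$. Let $\Omega^\circ\in\mathbb R^{2q}$ have $z$-block $e_1$, $x^0$-block $e_1$, $t$-block $(\sigma_m/\ell_m)_m$, and all other blocks zero. Put $\Omega=Q^\top\Omega^\circ$ for an independent Haar $Q\in O(q)\times O(q)$. Let $\Xi$ be the centered Gaussian field with

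$$\mathbb E\,\Xi(y)\Xi(y')=\mathbb E\,e^{i\langle\Omega,y-y'\rangle}.$$

Since $\Omega$ is symmetric and bounded, $\Xi$ is real and has a smooth version. Its law is invariant under translations and under $O(q)\times O(q)$.

Define the cutoff $\chi(y)=\phi(|y|_*)$, where

$$|y|_*^2=\frac{\|z\|^2+\|x^0\|^2}{q}+\frac{\|t\|^2+\sum_{m\ge1}\|x^m\|^2}{q\ell_L^2}.$$

Lemma A.6 gives an absolute $C_1$ such that, with high probability,

$$\sup_y\|\nabla^j(\chi\Xi)(y)\|\le C_1q^{(1-j)/2},\qquad j=0,1,2,3.\tag{4}$$

The sample is the function $\xi=\chi\Xi$ if (4) holds, and $\xi=0$ otherwise.

**The objectives.** With $U(y)=\chi(y)\sin(z_1)S(x)$ and $\kappa=1/(4C_1)$, set

$$f(y)=\eta\lambda H(x/\lambda)-z_1,\qquad g(y,\xi)=\tfrac12\|z\|^2-\eta\lambda^2U(y/\lambda)+\kappa\lambda\,\xi(y/\lambda).\tag{5}$$

## 5 Conclusion

For comparable inner and outer dimensions above a polylogarithmic threshold, we determined the complexity of isotropic finite-difference methods up to constant factors. Better surrogates remove part of the gap between ZOBA and HF-ZOBA. In high dimension, closing the rest requires non-isotropic queries. The exact rate for unbalanced dimensions and the dependence on the condition number remain open in this model.

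## Appendix A. Auxiliary Results

**Notation and standard facts.** The constant $C$ may change from line to line. It depends only on $\Lambda$ in the upper bound and is absolute in the lower bound. Derivatives carry the operator norm, which for a symmetric form is attained on the diagonal. We use the following facts.

- **(F1)** On $\mathcal P_\Lambda(p,d)$, the maps $\nabla\Psi,z^*,v^*$ are $C$-Lipschitz and $\|v^*\|\le\Lambda^2$ [5, 4].
- **(F2)** A centered $\ell$-Lipschitz function of a standard Gaussian vector has fourth moment at most $C\ell^4$ [19].
- **(F3)** Let $X$ be a continuous centered Gaussian process on a compact set, with variances at most $\sigma^2$ and covering numbers $\mathsf N(s)$ in its $L^2$ metric. With probability at least $1-e^{-u^2/2}$, $\sup X\le C\int_0^{2\sigma}\sqrt{\log\mathsf N(s)}\,ds+\sigma u$ [19].
- **(F4)** If $u$ is uniform on the unit sphere of $\mathbb R^r$ and $y$ is fixed, then $\mathbb P(\|y-u\|\le\frac12)\le e^{-3r/8}$. Indeed, this event forces $\langle u,y/\|y\|\rangle\ge\sqrt3/2$, and a cap $\{\langle u,e\rangle\ge s\}$ has measure at most $e^{-rs^2/2}$ [20].
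- **(F5)** For any event $E$, data processing gives $\mathbb P_1(E)\log(1/\mathbb P_0(E))\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2$.

### A.1 Auxiliary results for Algorithm 1

Let $\tilde\varphi(y)=\mathbb E\varphi(y+h(w_1+w_2+w_3))$. Define $\tilde{\mathcal D}$ as $\mathcal D$, with $\tilde F,\tilde G$ in place of $F,G$.

**Lemma A.1 (Surrogates).** Suppose $\|v\|\le\Lambda^2$ and $h^2n\le1$. Then $\hat{\mathcal D}(s)$ and $\hat{\mathcal D}'(s)[s']$ are unbiased for $\tilde{\mathcal D}(s)$ and its derivative along $s'$. Moreover, $\|\tilde{\mathcal D}(s)-\mathcal D(s)\|\le Ch\sqrt n$ and

$$\mathbb E\|\hat{\mathcal D}(s)\|^2\le Cn^2(1+\|z-z^*(x)\|^2),\qquad\mathbb E\|\hat{\mathcal D}'(s)[s']\|^2\le Cn^3\|s'\|^2.$$

*Proof.* Gaussian integration by parts gives $\mathbb E[w_i\,\mathrm d_i\varphi(y)]=\nabla\mathbb E\varphi(y+hw_i)$. Apply this once for each difference, and in the $z$-block alone for $\hat\nabla_z$. Each surrogate then has the corresponding derivative of $\tilde\varphi$ as its mean. Averaging over the samples proves unbiasedness. The bias bound holds because $\nabla F$, $\nabla G$ and $\nabla^2G$ are Lipschitz.

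Let $j\in\{1,2,3\}$ and suppose $\nabla^{j-1}\varphi$ is $\Lambda$-Lipschitz. Given $w_2,w_3$, the function $\mathrm d_2\cdots\mathrm d_j\varphi$ is Lipschitz with constant $\ell=\Lambda\prod_{i=2}^j\|w_i\|$. Its central difference along $w_1$ is an odd $\ell$-Lipschitz function of $w_1$. By (F2) and Cauchy–Schwarz,

$$\mathbb E_{w_1}\big[\|w_1\|^2(\mathrm d_1\cdots\mathrm d_j\varphi)^2\big]\le Cn\ell^2.$$

Since $\mathbb E\|w_i\|^2\langle w_i,a\rangle^2=(n+2)\|a\|^2$, the surrogate $\hat\nabla^j\varphi$ has second moment at most $Cn^j$ on unit arguments. This applies to $f$ with $j=1,2$ and to $g$ with $j=2,3$. Finally,

$$\|\hat\nabla_zg(y)\|\le\|w\|^2\Big(\|\nabla_zg(y,\xi)\|+\Lambda h\sum_i\|w_i\|\Big),$$

and $\mathbb E\|\nabla_zg(y,\xi)\|^2\le\Lambda^2(1+\|z-z^*(x)\|^2)$. ∎

Put $\mathsf a_k=\|z_k-z^*(x_k)\|$, $\mathsf b_k=\|v_k-v^*(x_k)\|$ and

$$\Gamma_k=\|\nabla\Psi(x_k)\|^2+\mathsf a_k^2+\mathsf b_k^2,\qquad E_k=\|D^k-\mathcal D(s_k)\|^2.$$

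**Lemma A.2 (Descent).** Let $\rho=1/\Lambda$ and let $\gamma>0$ be a sufficiently small constant depending on $\Lambda$. For arbitrary directions $D^k$, Step 2 satisfies

$$\|s_{k+1}-s_k\|^2\le C(\Gamma_k+E_k),\qquad\sum_{k<K}\Gamma_k\le C\Big(1+\sum_{k<K}E_k\Big).$$

*Proof.* The assumptions and (F1) give $\|\mathcal D_z\|\le C\mathsf a_k$ and

$$\|\mathcal D_v-\nabla^2_{zz}G(y_k)(v_k-v^*(x_k))\|\le C\mathsf a_k,\qquad\|\mathcal D_x-\nabla\Psi(x_k)\|\le C(\mathsf a_k+\mathsf b_k).$$

These imply the first claim and $\|x_{k+1}-x_k\|^2\le C\gamma^2(\Gamma_k+E_k)$.

Let $\varsigma=1-\Lambda^{-2}$, so that $\|I-\rho\nabla^2_{zz}G\|\le\varsigma$ everywhere. The projection is nonexpansive and fixes $v^*(x_k)$. Using (F1) and $(\varsigma a+b)^2\le\varsigma a^2+\Lambda^2b^2$, we get

$$\mathsf a_{k+1}^2\le\varsigma\mathsf a_k^2+CE_k+C\gamma^2\Gamma_k,\qquad\mathsf b_{k+1}^2\le\varsigma\mathsf b_k^2+C'\mathsf a_k^2+CE_k+C\gamma^2\Gamma_k.$$

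For small $\gamma$, smoothness of $\Psi$ gives

$$\Psi(x_{k+1})\le\Psi(x_k)-\tfrac\gamma2\|\nabla\Psi(x_k)\|^2+C\gamma(\mathsf a_k^2+\mathsf b_k^2+E_k).$$

These constants do not depend on $\gamma$. Let $\mathcal L_k=\Psi(x_k)-\inf\Psi+(C'\Lambda^2+1)\mathsf a_k^2+\mathsf b_k^2$. For $\gamma$ small enough,

$$\mathcal L_{k+1}-\mathcal L_k\le-\tfrac\gamma2\|\nabla\Psi(x_k)\|^2-(\Lambda^{-2}-C\gamma)(\mathsf a_k^2+\mathsf b_k^2)+C\gamma^2\Gamma_k+CE_k\le-\tfrac\gamma4\Gamma_k+CE_k.$$

Sum over $k$ and use $\mathcal L_0\le C$ and $\mathcal L_K\ge0$. ∎

### A.2 Auxiliary results for the hard instance

The following lemmas hold for every choice of keys and passwords.

**Lemma A.3 (Regularity of $H$ and $S$).** We have $H(0)-\inf H\le CT$ and $\|\nabla H\|\le C\sqrt T$, and $\nabla H$ is $C$-Lipschitz. Moreover, $\|\nabla^jS\|\le2^j$ for $0\le j\le3$, $\|\nabla_{x^0}S\|\le1$ and $\|\nabla_tS\|\le1/20$.

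*Proof.* Induction in (3) gives $0\le R_\nu\le\Delta_m\le C2^m$. Since $H+R_{\rm root}$ is minimal at $0$, the gap is at most $\Delta_L$. Write

$$R_\nu=(1-\theta_\nu)R_{\nu0}+\theta_\nu(\Delta_{m-1}+R_{\nu1})+\ell_m(Y_\nu+MV_\nu),\tag{6}$$

where $Y_\nu$ collects the terms containing a factor $A$. For $j=1,2$, the $j$th derivatives of $\theta_\nu,V_\nu,Y_\nu$ are at most $C\ell_m^{-j}$, with $C$ independent of $M$.

Let $N_{j,m}$ be the supremum of $\|\nabla^jR_\nu\|$ over all points and all nodes at level $m$. The product rule gives

$$N_{1,m}\le N_{1,m-1}+C\frac{\Delta_{m-1}}{\ell_m}+C,\qquad N_{2,m}\le N_{2,m-1}+C\frac{N_{1,m-1}+1}{\ell_m}+C\frac{\Delta_{m-1}}{\ell_m^2}.$$

Thus $N_{1,m}\le C(4/3)^m\le C2^{m/2}$. The increments of $N_{2,m}$ are then at most $C(8/9)^m$, so $N_{2,m}\le C$. The function $H+R_{\rm root}$ is block separable, and its gradient is $2$-Lipschitz with squared norm at most $4+2L$. This proves the claims on $H$.

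The product form of $\Pi_b$ gives $\sum_b|\partial_\tau^\alpha\Pi_b|\le1$ for every multi-index $\alpha$. Since $\sum_m\ell_m^{-2}\le20^{-2}$, every unit direction $e$ satisfies $\sum_b|\partial_e^j\Pi_b|\le20^{-j}$. The bounds on $S$ follow by the product rule. ∎

**Lemma A.4 (Stationary points).** For a suitable absolute $M$, the following holds. Suppose $\|\nabla H(x)-\mu\nabla S(x)\|\le1/20$ for some $\mu\in[0,1]$.

(I) We have $\|x^0\|\le1$, and $\|\omega_m\|\le200$ and $|\tau_m|\le4$ for all $m$.

(II) If $\mu=1$, then $\delta_{\rm root}(x)=1$.

*Proof.* Since $S$ does not depend on $x^m$ for $m\ge1$, we have $\|\nabla_{x^m}H\|\le1/20$.

*The switches select a leaf.* Descend from the root. Suppose that the switches above a node $\nu$ at level $m\ge1$ are constant near $x$ and select $\nu$. Near $x$, the terms of $H$ involving $x^m$ are

$$\ell_mP(\omega_m)-R_\nu-\alpha\delta_\nu,$$

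where $\alpha\ge0$ comes from the parent and does not depend on $x^m$. At the root, $\alpha=0$.

Assume $\varrho_\nu\in[10,20]$. Then $\delta_\nu$ vanishes near $x$. Using (6), differentiate in $x^m$ along the unit vector $(\omega_m-a_\nu)/\varrho_\nu$:

- The term $-\theta_\nu(\Delta_{m-1}+R_{\nu1}-R_{\nu0})$ contributes a nonnegative amount, because the bracket is nonnegative and does not depend on $x^m$.
- The well contributes at least $\frac M{16}\min_{[9/8,7/4]}|\phi'|$.
- The remaining terms contribute at least $-C$, with $C$ independent of $M$.

Fix $M$ so that the sum is at least $1$. This contradicts the gradient bound. Hence $\varrho_\nu\notin[10,20]$, and $\theta_\nu$ is identically $0$ or $1$ near $x$.

The descent therefore reaches a leaf $b$. Let $o_m=a_{\nu_m}$ if $b_m=0$, and $o_m=a'_{\nu_m}$ if $b_m=1$. Near $x$, up to an additive constant,

$$H=P_0(x^0)+\sum_m\ell_m\big[P(\omega_m)-\delta_{\nu_{m-1}}A_{o_m}(\omega_m)-MV_{\nu_m}+P(\tau_m-\pi b_m)\big].$$

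Consequently,

$$\begin{aligned}
\nabla_{x^0}H&=\nabla P_0(x^0)+\alpha_0(x^0-s_*u_b),\\
\nabla_{x^m}H&=(1-\delta_{\nu_{m-1}})\nabla P(\omega_m)+\delta_{\nu_{m-1}}\nabla P(\omega_m-o_m)+\alpha_m(\omega_m-a_{\nu_m})+\alpha'_m(\omega_m-a'_{\nu_m}).
\end{aligned}$$

All coefficients are nonnegative. Moreover, $\alpha_0=0$ unless $\|x^0-s_*u_b\|<1/5$; $\alpha_m=0$ unless $8<\varrho_{\nu_m}<24$; and $\alpha'_m=0$ unless $\varrho_{\nu_m}<7$.

*Proof of (I).* If $\|x^0\|>1$, then $\|\nabla_{x^0}H\|=2$ while $\|\nabla_{x^0}S\|\le1$, a contradiction. If $\|\omega_m\|>200$, then $\alpha_m=\alpha'_m=0$. Since $\|o_m\|\le55$, both remaining gradients of $P$ have component at least $1/2$ along $\omega_m/\|\omega_m\|$, again a contradiction. Finally, $\partial_{t_m}H=P'(\tau_m-\pi b_m)$ and $\|\nabla_tH\|\le1/10$. As $s^2=P'(s)^2/(1-P'(s)^2)$,

$$\sum_m(\tau_m-\pi b_m)^2\le1/50.\tag{7}$$

*Proof of (II).* By (7), $\Pi_b=\prod_m\cos^2((\tau_m-\pi b_m)/2)\ge1-1/200$. Hence $\nabla_{x^0}S$ is within $1/100$ of $\cos(\langle u_b,x^0\rangle)u_b$. The function $\|x^0\|^2-\sin\langle u_b,x^0\rangle$ is $1$-strongly convex with minimizer $s_*u_b$. Taking the inner product of $\nabla_{x^0}(H-S)$ with $x^0-s_*u_b$ gives

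$$\|x^0-s_*u_b\|\le1/20+1/100<1/10.$$

Thus $\delta_{\nu_0}=1$.

Suppose $\delta_{\nu_{m-1}}=1$. If $b_m=0$, then $\varrho_{\nu_m}>20$, and $\nabla_{x^m}H$ is a positive multiple of $\omega_m-a_{\nu_m}$ of norm at least $20/\sqrt{401}$. This is impossible, so $b_m=1$.

Every term of $\nabla_{x^m}H$ now has nonnegative inner product with $\omega_m-a'_{\nu_m}$. For the $\alpha_m$ term, this holds because $\alpha_m>0$ implies $\varrho_{\nu_m}>8>\|a'_{\nu_m}-a_{\nu_m}\|$. Therefore $\|\nabla P(\omega_m-a'_{\nu_m})\|\le1/20$, which gives $\delta_{\nu_m}=1$. Induction up to the root proves (II). ∎

For a leaf $b$, let $Z_b=\{x:\|x^0-s_*u_b\|\le1/5\}$ and

$$Z'_b=\bigcup_{m\ge1}\{\|\omega_m-a'_{\nu_m}\|\le2\}\ \cup\bigcup_{m:\,b_m=0}\{\|\omega_m-a_{\nu_m}\|\le24\}.$$

The *future passwords* of $b$ are $a'_{\nu_m}-a_{\nu_m}$ for all $m\ge1$, and $a_{\nu_m}$ for those $m$ with $b_m=0$.

**Lemma A.5 (Locality).** There is a function $H_b$, involving neither $u_b$ nor the future passwords of $b$, that equals $H$ on the open complement of $Z_b\cup Z'_b$.

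*Proof.* On this set, $\delta_{\nu_m}=0$ for all $m\ge0$, and $\theta_{\nu_m}=V_{\nu_m}=0$ whenever $b_m=0$. If $b_m=0$, formula (3) becomes $R_{\nu_m}=R_{\nu_{m-1}}$. If $b_m=1$, the term containing $a'_{\nu_m}$ disappears. What remains involves only $R_{\nu_{m-1}}$, $a_{\nu_m}$ and the subtree of $\nu_m0$. Define $H_b$ by using these reduced formulas at every point. ∎

**Lemma A.6 (Regularity of the noise).** For an absolute $C_1$, (4) holds with probability at least $1-e^{-q}$.

*Proof.* Given the $\sigma_m$, the two blocks of $\Omega$ are uniform on spheres of radius at most $2$ in $\mathbb R^q$. Hence $\mathbb E\langle\Omega,e\rangle^{2j}\le Cq^{-j}\|e\|^{2j}$ for $j\le6$.

Fix $0\le j\le3$. For $|y|_*\le2$ and $\|e\|=1$, let $X(y,e)=q^{j/2}\partial_e^j\Xi(y)$. Its variance is $q^j\mathbb E\langle\Omega,e\rangle^{2j}\le C$. Hölder's inequality gives

$$\begin{aligned}
\mathbb E(X(y,e)-X(y',e'))^2&=q^j\,\mathbb E\big|\langle\Omega,e\rangle^j\exp(i\langle\Omega,y\rangle)-\langle\Omega,e'\rangle^j\exp(i\langle\Omega,y'\rangle)\big|^2\\
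&\le C\big(\|e-e'\|^2+\|y-y'\|^2/q\big).
\end{aligned}$$

In the variables $(y/\sqrt q,e)$, the index set lies in a product of two balls. One has radius $3$ and dimension at most $4q$. The other has radius $2\ell_L$ and dimension $(r+1)L$. By (2) and $\log\ell_L\le CL$, we obtain $\log\mathsf N(s)\le Cq\log(2/s)$ for $s\le1$.

Fact (F3), applied to $X$ and $-X$, gives $\sup|X|\le C\sqrt q$ with probability at least $1-e^{-q}/4$. So, with probability at least $1-e^{-q}$, all four bounds $\|\nabla^j\Xi\|\le Cq^{(1-j)/2}$ hold on the support of $\chi$. Since $\|\nabla^j\chi\|\le Cq^{-j/2}$, the product rule gives (4). ∎

Now fix a center $c$ and a shape $(y_1,\dots,y_J)$. The covariance $\Sigma$ of $(\Xi(c+Qy_j))_j$ depends on neither $c$ nor $Q$. For $\varphi\in\mathbb C^J$, put

$$\|\varphi\|_\Sigma^2=\sup_{\alpha>0}\varphi^*(\Sigma+\alpha I)^{-1}\varphi\in[0,\infty].$$

Two Gaussian laws with covariance $\kappa^2\Sigma$ and mean difference $\varphi$ have divergence $\|\varphi\|_\Sigma^2/(2\kappa^2)$. Let $\mathbf s_b\in\mathbb R^J$ list the values of $\sin(z_1)\Pi_b(t)\sin\langle u_b,x^0\rangle$ at the points $c+Qy_j$.

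**Lemma A.7 (Information in one stencil).** There are numbers $W_b\ge0$, depending on the center and shape but not on the keys or passwords, such that

$$\mathbb E_Q\|\mathbf s_b\|_\Sigma^2\le W_b,\qquad\sum_bW_b\le J.$$

*Proof.* Let $t^j$ be the $t$-block of $c+Qy_j$, and put $\tau^j_m=t^j_m/\ell_m$. For $\upsilon\in\mathbb R^{2q}$, define

$$\varphi_b(\upsilon)=\big(\Pi_b(t^j)\,e^{i\langle\upsilon,Qy_j\rangle}\big)_{j\le J}.$$

Expanding the two sines expresses $\mathbf s_b$ as an average of four vectors. Each is a scalar of modulus one times $\varphi_b(\upsilon)$, where $\upsilon$ has $z$-block $\pm e_1$, $x^0$-block $\pm u_b$, and other blocks zero.

Let $\upsilon_0$ have both of these blocks equal to $e_1$. Some $O\in O(q)\times O(q)$ maps $\upsilon$ to $\upsilon_0$ and fixes the $t$-coordinates. Since $OQ$ is Haar, $\varphi_b(\upsilon)$ has the law of $\varphi_b:=\varphi_b(\upsilon_0)$. Convexity of $\|\cdot\|^2_\Sigma$ proves the first claim with $W_b=\mathbb E_Q\|\varphi_b\|_\Sigma^2$.

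Summing over the bits of $b$ gives

$$\Big(\sum_b\varphi_b\varphi_b^*\Big)_{jl}=e^{i\langle\upsilon_0,Q(y_j-y_l)\rangle}\prod_m\frac{1+\cos\tau_m^j\cos\tau_m^l}2.$$

This is an entrywise product of positive semidefinite matrices. Add the positive semidefinite matrix $(\frac12\sin\tau_m^j\sin\tau_m^l)_{jl}$ to the $m$th factor, for every $m$. By the Schur product theorem, this can only increase the product in the semidefinite order. The new entries are

$$e^{i\langle\upsilon_0,Q(y_j-y_l)\rangle}\prod_m\frac{1+\cos(\tau_m^j-\tau_m^l)}2=\mathbb E_\sigma\,e^{i\langle\Omega^\circ,Q(y_j-y_l)\rangle},$$

and their mean over $Q$ is $\Sigma_{jl}$. Therefore $\sum_b\mathbb E_Q\varphi_b\varphi_b^*\preceq\Sigma$, and

$$\sum_b\mathbb E_Q\,\varphi_b^*(\Sigma+\alpha I)^{-1}\varphi_b\le\operatorname{tr}\big((\Sigma+\alpha I)^{-1}\Sigma\big)\le J.$$

Let $\alpha\downarrow0$ and apply monotone convergence. ∎

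**Lemma A.8 (Admissibility).** Problem (5) belongs to $\mathcal P_{\Lambda_0}(q,q)$ for an absolute $\Lambda_0$. If $\|\nabla\Psi(x)\|\le\eta/40$, then $x/\lambda\in Z'_b$ for every leaf $b$.

*Proof.* Since $T\le\eta^{-2}$ and $\eta\le\lambda$, Lemma A.3 shows that $f$ and $\nabla f$ are $C$-Lipschitz.

The noise in $g$ is bounded and symmetric, so it has mean zero. By (4), its derivatives of orders $j=1,2,3$ are at most $\frac14(\lambda\sqrt q)^{1-j}\le\frac14$. The first three derivatives of $U$ are at most $C$. Hence $\eta\lambda^2U(\cdot/\lambda)$ has second derivative at most $C\eta\le\frac14$ and third derivative at most $C\eta/\lambda\le C$. This proves Assumptions 3.1–3.3, with strong convexity constant $1/2$.

Let $\bar x=x/\lambda$ and $\bar z=z^*(x)/\lambda$. Inner optimality reads $\bar z=\eta\nabla_zU(\bar z,\bar x)$, so $\|\bar z\|\le C\eta$. It follows that $\|z^*(0)\|\le C$ and $\Psi(0)-\inf\Psi\le C\eta\lambda(T+1)\le C$.

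The Jacobian of $z^*$ is

$$\eta(I-\eta\nabla^2_{zz}U)^{-1}\nabla^2_{zx}U(\bar z,\bar x)=\eta\nabla^2_{zx}U(0,\bar x)+\mathcal O(\eta^2).$$

Since $\partial_{z_1}U(0,\bar x)=\chi(0,\bar x)S(\bar x)$, we obtain

$$\big\|\eta^{-1}\nabla\Psi(x)-\nabla H(\bar x)+\chi(0,\bar x)\nabla S(\bar x)\big\|\le C(\eta+q^{-1/2})\le1/40.$$

If $\|\nabla\Psi(x)\|\le\eta/40$, Lemma A.4 applies at $\bar x$ with $\mu=\chi(0,\bar x)$. Part (I) gives $|(0,\bar x)|_*^2\le CL/q\le1$, so $\mu=1$. Part (II) then gives $\|\omega_L-a'_{\rm root}\|\le1$. Such a point belongs to every $Z'_b$. ∎

## Appendix B. Proofs of Main Results

### Proof of Theorem 3.4

**Reduction to $d=p=q$.** Extend an instance on $\mathbb R^q\times\mathbb R^q$ by ignoring extra outer coordinates and adding half the squared norm of the extra inner coordinates to $g$. To simulate a query in the larger space, privately draw a Haar $Q''$ and submit the projections of $c$ and $Q''y_j$. If the oracle returns $Q'$, report $(Q'\oplus I)Q''$. This matrix is Haar, and the required values can be computed from the answer. It therefore suffices to treat problem (5).

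Draw the keys and passwords at random. Let $N\le c_0\mathcal N(q,\varepsilon)$ be the budget, with $c_0\le1$. Since $q(\eta\lambda)^{-3}=\min\{q\eta^{-6},q^{5/2}\eta^{-3}\}$,

$$N\le c_1q(\eta\lambda)^{-3},\qquad c_1:=60^6c_0.\tag{8}$$

Call a run *successful* if $\|\nabla\Psi(\hat x)\|\le\eta/40$. We show that this has probability at most $1/2$.

**A Gaussian oracle.** Replacing every sample $\xi$ by $\chi\Xi$ changes the success probability by at most $Ne^{-q}$, by Lemma A.6. Divide all points by $\lambda$, which preserves isotropy. We may then give the method the values of $H$, $\nabla H$ and

$$\kappa\,\Xi(y)-\eta\lambda\sin(z_1)S(x)\tag{9}$$

on each stencil, because these determine the original answers.

**Charging queries to keys.** Charge each query the amount $W_b$ of Lemma A.7 to leaf $b$. The total charge is at most $N$, so in every run at least half of the leaves receive at most $2N/T$.

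Let $\mathcal A_b$ be the method halted, without output, just before any query that would raise the charge of $b$ above $2N/T$. This is a valid stopping rule, because $W_b$ is known before $Q$ is drawn. Say that $\mathcal A_b$ *visits* a set if its output, or the $x$-block of an evaluated point, lies in that set. Let $\mathcal V_b$ be the event that $\mathcal A_b$ visits $Z_b\cup Z'_b$.

By Lemma A.8, success implies $\mathcal V_b$ for at least half of the leaves. Including the cost of replacing the samples,

$$\mathbb P(\text{success})\le Ne^{-q}+2\max_b\mathbb P(\mathcal V_b).\tag{10}$$

**Removing one key.** Fix $b$. Let $\mathbb P_1$ be the joint law of keys, passwords, seed and transcript when $\mathcal A_b$ runs with $H_b$ in place of $H$. By Lemma A.5, the two runs can be coupled to agree up to and including the choice of the first point in $Z_b\cup Z'_b$. Thus $\mathbb P(\mathcal V_b)=\mathbb P_1(\mathcal V_b)$. Let $\mathbb P_0$ be the law when, in addition, the term indexed by $b$ is deleted from $S$ in (9).

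The dimension assumption gives

$$\log(2L(N+1))\le Cq^{1/3},\qquad r\ge C^{-1}C_0^{2/3}q^{1/3}.$$

Under $\mathbb P_1$, the future passwords are independent of the transcript, the seed, and all other keys and passwords. By (F4) and a union bound, for $C_0$ large,

$$\mathbb P_1(\text{visit }Z'_b)\le2L(N+1)e^{-3r/8}\le1/16.$$

Under $\mathbb P_0$, the transcript and seed are independent of $u_b$. Since $1/5\le s_*/2$, fact (F4) gives

$$\mathbb P_0(\text{visit }Z_b)\le(N+1)e^{-3q/16}\le e^{-q/8}.$$

Condition on the keys, passwords, seed, earlier answers and current rotation. The answers about $H_b$ are the same under both laws. The values (9) are Gaussian with covariance $\kappa^2\Sigma$, and their means differ by $\eta\lambda\mathbf s_b$. The current rotation is independent of the past, so we can average over it using Lemma A.7. The chain rule, the stopping rule, $T\ge1/(2\eta\lambda)$ and (8) yield

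$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{(\eta\lambda)^2}{2\kappa^2}\cdot\frac{2N}T\le\frac{2c_1q}{\kappa^2}.$$

By (F5), for $c_0$ small and $q$ large,

$$\mathbb P_1(\text{visit }Z_b)\le\frac{16c_1}{\kappa^2}+\frac{8\log2}q\le\frac1{16}.$$

**Conclusion.** We have shown $\mathbb P(\mathcal V_b)\le1/8$, so (10) bounds the success probability by $1/2$. Therefore

$$\mathbb E\|\nabla\Psi(\hat x)\|^2\ge\frac12\Big(\frac\eta{40}\Big)^2=\frac98\,\varepsilon.$$

This expectation includes the keys and passwords. Some fixed choice of them gives the required problem. ∎

### Proof of Theorem 3.5

Let $\mathcal G=\sum_{k<K}\mathbb E\Gamma_k$ and $\mathcal E=\sum_{k<K}\mathbb EE_k$. The moment bounds below show inductively that both are finite. In each case we prove

$$\mathcal E\le\frac C{C_*}\big(1+K\varepsilon+\mathcal G+\mathcal E\big),\tag{11}$$

with $C$ independent of $C_*$. This suffices. Indeed, $K\varepsilon\le C_*+1$, and Lemma A.2 gives $\mathcal G\le C(1+\mathcal E)$. For large $C_*$ it follows that $\mathcal G\le C$, and hence

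$$\mathbb E\|\nabla\Psi(\hat x)\|^2\le\mathcal G/K\le C\varepsilon/C_*\le\varepsilon.$$

**Cases (I) and (III).** Let $\mathbf e_k=D^k-\tilde{\mathcal D}(s_k)$. By Lemma A.1 and the uniform choice of $s_{k,i}$, the term $\hat{\mathcal D}'(s_{k,i})[s_k-s_{k-1}]$ has conditional mean $\tilde{\mathcal D}(s_k)-\tilde{\mathcal D}(s_{k-1})$. So $\mathbf e_k$ has conditional mean $(1-\beta)\mathbf e_{k-1}$. Lemmas A.1 and A.2 give $\mathbb E\|\mathbf e_0\|^2\le Cn^2/B$ and

$$\mathbb E\|\mathbf e_k\|^2\le(1-\beta)\mathbb E\|\mathbf e_{k-1}\|^2+\frac CB\Big(\beta^2n^2(1+\mathbb E\Gamma_k)+(1-\beta)^2n^3\,\mathbb E[\Gamma_{k-1}+E_{k-1}]\Big).$$

Sum over $k$ and use $E_k\le2\|\mathbf e_k\|^2+Ch^2n$:

$$\mathcal E\le\frac C{B\beta}\Big(n^2+\beta^2n^2(K+\mathcal G)+(1-\beta)^2n^3(\mathcal G+\mathcal E)\Big)+CKh^2n.$$

In case (I), $B\beta\ge C_*n^3$ and $\beta^2=n\varepsilon$. In case (III), $\beta=1$ and $n^2/B\le\varepsilon/C_*$. Both give (11). The number of evaluations is at most $18KB$.

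**Case (II).** Each term averaged in $\bar\nabla$ is within $\Lambda h\sqrt n/2$ of a sample gradient. Thus each gradient surrogate has mean squared error at most $C(B^{-1}+h^2n)$. Since $\nabla^2G$ is Lipschitz and $\|v_k\|\le\Lambda^2$,

$$\mathbb EE_k\le C\big(\bar h^2+\bar h^{-2}(B^{-1}+h^2n)\big)\le C\varepsilon/C_*.$$

This gives (11). The number of evaluations is at most $6nKB$. ∎

### Proof of Corollary 3.6

Part (I) combines Theorems 3.4 and 3.5.

For necessity in (II), apply Theorem 3.4 with $d=p=q$. Letting $q\to\infty$ at fixed $\varepsilon$ gives $a\ge1$. Letting $\varepsilon\to0$ with $q=\lceil C_0\log^3(1/\varepsilon)\rceil$ gives $b\ge3/2$, and with $q=\lceil1/\varepsilon\rceil$ gives $a+b\ge4$.

For sufficiency, let $a'=\min\{a,5/2\}$ and $b'=4-a'\le b$. Then $n^{a'}\varepsilon^{-b'}$ is a weighted geometric mean of the two terms defining $\mathcal N(n,\varepsilon)$, so it is at least their minimum.

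The first claim of (III) is a case of (I). For the second, let the two surrogates of $g$ in (1) share their samples. Each difference quotient of exact sample gradients then has norm at most $\Lambda^3$. Hence

$$\mathbb EE_k\le C(\bar h^2+B^{-1}+h^2n/\bar h^2).$$

Taking $B=\lceil C_*/\varepsilon\rceil$ gives (11) with $\mathcal O(n\varepsilon^{-2})$ evaluations. ∎
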